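# Softmax-Attention In-Context Learning with Constant Correlation Budgets and in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention layer can solve in-context regression over $K$ feature prototypes by retrieving the labels that share the prototype of the query. A recent analysis proves that gradient descent finds this rule for linearly independent prototypes that are either highly symmetric or have correlations of order $K^{-2}$. It asks whether a budget independent of $K$ suffices without symmetry. We prove such a budget. For equally frequent classes and large $K$, training from zero converges whenever the Gram matrix has condition number at most $13/12$, and a smaller absolute budget works for all $K$. We also raise the entrywise budget from order $K^{-2}$ to order $(K\log K)^{-1/2}$. We then remove linear independence. For random unit prototypes in any dimension $d\ge\log^{13}K$, the loss tends to zero, and every class leaves the initial plateau at time $(1+o(1))K^2d/(\eta\sigma^2(K+d))$, where $\eta$ is the step size and $\sigma^2$ the task contrast. Finally, we show that the invariant region used by the earlier analysis can fail under every constant budget. Our proofs instead reduce the $K^2$ attention scores to $K$ increasing coefficients.

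## 1 Introduction

In-context learning (ICL) lets a trained transformer infer a task from examples in its prompt (Brown et al., 2020). For a single softmax layer, Huang et al. (2024) explained how gradient descent produces this ability when the features are orthonormal. Anonymous (2027), cited below as [A], treated nonlinear tasks on $K$ correlated prototypes and showed that the representation acts through its Gram matrix $G$.

For equally frequent classes, the main global theorems of [A] require correlations of at most $1/(9K^2)$, or an exact transitive symmetry of $G$. They also require $G\succ0$, and hence dimension $d\ge K$. These conditions exclude generic embeddings of moderate dimension, and every vocabulary that is larger than its embedding dimension. This leaves two questions, the first of which is posed in [A].

**Q1:** Does a correlation budget independent of $K$ guarantee convergence without symmetry?

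**Q2:** Does training converge when there are many more prototypes than dimensions, and how long is its plateau?

We work in the model of Theorems 2 and 3 of [A] and prove the following.

- *A constant budget suffices without symmetry.* A constant bound on the condition number of $G$ gives global convergence. A constant bound on the absolute row sums of $G-I$ also gives the $\Theta(K^2)$ routing time of the symmetric case (Theorem 2 and Corollary 1).
- *The entrywise budget grows to the square-root scale.* For arbitrary query frequencies, Theorem 1 replaces the budget $p_{\min}/(9K)$ of [A] by $c/(\sqrt{K\lambda}+\lambda)$, where $\lambda=\log(1/p_{\min})$. Its routing bound fails if this budget is multiplied by a factor that diverges with $K$ (Proposition 1).
- *Random prototypes need only polylogarithmic dimension.* Theorem 3 proves convergence for all $d\ge\log^{13}K$ and identifies the plateau length, including its leading constant.
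- *The conjectured invariant region fails.* In [A] it is conjectured that, under a constant budget, every query always gives its own class the highest score. Proposition 2 disproves this for every positive constant.

One part of Q1 remains open. We cover a shared direction of constant strength only after the prototypes have been centered.

## 2 Problem Setup

**In-context regression.** Let $K\ge2$, $V=(v_1,\dots,v_K)\in\mathbb R^{d\times K}$, $G=V^\top V$ and $r=\operatorname{rank}G$. The context contains every prototype equally often, labeled by a random task $f$. Independently of $f$, the query is $v_k$ with probability $p_k>0$. With the score matrix $S=V^\top QV$, a class-$k$ query has attention $\pi^{(k)}=\operatorname{softmax}(Se_k)$ and predicts $\sum_j\pi^{(k)}_jf(v_j)$.

**Task contrast.** Let $P=I-\mathbf 1\mathbf 1^\top/K$. We assume that the centered output vector $P(f(v_1),\dots,f(v_K))^\top$ has second moment $\sigma^2P$ with $\sigma>0$. For example, one may assign independent labels $\pm\sigma$ to distinct prototypes and extend them to a Lipschitz function. When $d<K-1$, such a prior cannot consist of linear tasks. As in [A, Lemma 2], half the expected squared prediction error is

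$$\mathcal L(Q)=\frac{\sigma^2}{2}\sum_{k=1}^Kp_k\|\pi^{(k)}-e_k\|^2 .$$

**Training.** We run $Q_{t+1}=Q_t-\eta\nabla\mathcal L(Q_t)$ from $Q_0=0$. Rescaling $V$ is equivalent to rescaling $\eta$, so we normalize $G_{kk}\ge1$ for all $k$. Every result assumes

$$0<\eta\le\frac{1}{3\sigma^2p_{\max}\,\|G\|\max_kG_{kk}} .\tag{1}$$

This range contains the steps allowed in [A, Theorem 2]. The effective step of class $k$ is $\eta_k=\eta\sigma^2p_k\le1/3$, and $\eta_{\min}=\min_k\eta_k$.

**Routing times.** Write $\alpha_k=\pi^{(k)}_k$ for the target attention. Let $T_k$ be the first time from which $\alpha_k\ge1/2$ holds forever, and let $T_{1/2}=\max_kT_k$.

**Notation.** We write $\ell=\log K$ and $\Delta z_t=z_{t+1}-z_t$, and we often omit time indices. The norm $\|\cdot\|$ is the Euclidean or operator norm. The letters $C,c$ denote positive absolute constants. Terms $o(1)$ refer to $K\to\infty$. They are uniform over classes, over steps satisfying (1), and over the stated time range.

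## 3 Diagonal Decomposition and General Convergence

The late-stage rate in [A, Theorem 1] is proportional to $\lambda_{\min}(G)$, so it gives nothing when $d<K$. We first replace it by a rate that needs only separated prototypes.

**Lemma 1 (Refinement at any rank).** *The loss is nonincreasing. Suppose that $G_{kk}-G_{jk}\ge1/2$ for all $j\ne k$, and that $\min_k\alpha_k\ge1/2$ throughout $[t_0,\,t_0+\lceil64r/\eta_{\min}\rceil]$. Then $T_{1/2}\le t_0$ and*

$$\mathcal L_t\le\frac{8r}{\eta\,(t-T_{1/2})}\qquad\text{for all }t>T_{1/2}.\tag{2}$$

See Appendix A for the proof. It remains to control training over a finite horizon. For a class-$k$ query, let $u_k=1-\alpha_k$ and write $\pi^{(k)}=\alpha_ke_k+u_kq^{(k)}$, so that $q^{(k)}$ is a distribution on the wrong classes. Define

$$Z_k=\sum_{j\ne k}e^{S_{jk}},\qquad x_k=S_{kk}-\log\frac{Z_k}{K},\qquad \varphi(x)=\frac{K^2e^x}{(K+e^x)^3}.$$

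Then $\alpha_k=e^{x_k}/(K+e^{x_k})$ and $\alpha_ku_k^2=\varphi(x_k)$. In particular, $\alpha_k\ge1/2$ exactly when $x_k\ge\ell$.

**Lemma 2 (Diagonal decomposition).** *We have $S=G\Lambda G$ with $\Lambda=P\operatorname{diag}(A)+R$, where $A\in\mathbb R^K$ and $R\in\mathbb R^{K\times K}$ start at zero and*

$$\Delta A_k=\eta_k\,(1+\|q^{(k)}\|^2)\,\varphi(x_k).\tag{3}$$

*Suppose that at some time $\max_{j\ne k}S_{jk}\le\log\Gamma$ and $\|Se_k\|\le N$, where $\Gamma,N\ge1$ and $\Gamma N\le\sqrt K/4$. Then at that time*

$$|x_k-S_{kk}|\le\frac{4\Gamma N}{\sqrt K},\qquad \|q^{(k)}\|^2\le\frac{2\Gamma}{K},\qquad \|\Delta R\,e_k\|\le\big(2+\Gamma e^{-S_{kk}}\big)\frac{4\Gamma N}{K}\,\Delta A_k .\tag{4}$$

Appendix A proves this lemma. It permits wrong classes to outscore the target by a multiple of $\log K$. The remainder $R$ stays small as long as attention on the wrong classes remains spread out. The target scores are then governed by the increasing quantities

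$$y_k=\sum_mG_{km}^2A_m\ \ge\ A_k\ \ge\ 0 .\tag{5}$$

Our first global result holds for every $K$ and every query distribution.

**Theorem 1 (Entrywise budget).** *There are absolute constants $c_0,C>0$ with the following property. Let $G=I+\rho\mathbf 1\mathbf 1^\top+E$ and $\mu=\max_{j,k}|E_{jk}|$, and suppose that*

$$(\mu+|\rho|)(1+K\mu)\log(1/p_{\min})\le c_0 .\tag{6}$$

*Then $T_k\le CK/\eta_k$ for every $k$, and (2) holds. If $K\ge21$, then also $T_k\ge K/(2e^3\eta_k)$.*

Appendix B contains the proof. The time bounds have the same order as in [A, Theorem 2], whose hypotheses imply (6) once $K$ exceeds an absolute constant. For uniform queries and $\rho=0$, condition (6) allows $\mu\le c/\sqrt{K\log K}$.

To allow correlations of constant size, we use the two-step overlap $\omega$ and the mean overlap $\kappa$:

$$\omega=\max_{j\ne k}\sum_m|G_{jm}G_{mk}|,\qquad \kappa=\frac{\|G\mathbf 1\|_\infty}{K}\,\max_k\sum_m|G_{mk}| .$$

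**Theorem 2 (Constant overlap budget).** *Fix $\beta\ge0$, and let $K\ge K_0(\beta)$ be sufficiently large. Suppose that*

$$p_{\max}\le K^\beta p_{\min},\qquad \|G\|\le K^{1/50},\qquad \omega+2\kappa\le\frac1{5(2+\beta)} .$$

*Then $T_k\le CK^{1+(2+\beta)\kappa}/\eta_k$ for every $k$, and (2) holds.*

The proof is in Appendix B. The matrix $G$ may be singular and its diagonal entries may differ. The condition on $p$ includes every Zipf law with a fixed exponent.

**Corollary 1 (Spectral and row-sum budgets).** *Let $p_{\max}\le K^\beta p_{\min}$ and $\varepsilon_\beta=1/(6(2+\beta))$. For $K$ sufficiently large in terms of $\beta$, the bound (2) holds in each of the following cases.*

1. *If $I\preceq G\preceq(1+\varepsilon_\beta)I$, then $T_k\le CK^{1.01}/\eta_k$.*
2. *If $G=I+E$ with $E_{kk}=0$ and $\max_k\sum_m|E_{km}|\le\varepsilon_\beta/2$, then $T_k\le CK/\eta_k$.*
3. *If the eigenvalues of $PGP$ on $\mathbf 1^\perp$ lie in $[1,1+\varepsilon_\beta]$, then training on the centered prototypes $VP$ has $T_k\le CK/\eta_k$.*

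*For uniform queries, cases 2 and 3 give $T_k=\Theta(K^2/(\eta\sigma^2))$. Cases 1 and 2 hold for all $K\ge2$ if $\varepsilon_\beta$ is replaced by a smaller positive constant that depends only on $\beta$.*

For uniform queries and large $K$, case 1 allows condition number $13/12$ and case 2 allows row sums $1/24$. Case 1 includes matrices whose absolute row sums grow like $\sqrt K$. Case 3 places no restriction on a common term $\rho\mathbf 1\mathbf 1^\top$ in $G$.

## 4 Global Dynamics under Random Geometry

When $d\ll K$, every Gram matrix of unit vectors is far from the identity. It has a large kernel, and its norm is at least $K/d$. For random prototypes we can nevertheless follow the whole trajectory. The prototypes are drawn once and then held fixed, so the loss has no exact symmetry.

**Theorem 3 (Convergence and plateau length in polylogarithmic dimension).** *Let $v_1,\dots,v_K$ be independent and uniform on the unit sphere of $\mathbb R^d$, where $d=d(K)\ge\log^{13}K$. Let the queries be uniform, and set*

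$$T_*=\frac{K^2d}{\eta\sigma^2(K+d)} .$$

*With probability $1-o(1)$, the following statements hold for all steps satisfying (1).*

1. *For each fixed $\delta\in(0,1)$, every class satisfies*
$$\alpha_k(t)=\frac{1+o(1)}{K(1-t/T_*)}\qquad\text{for }t\le(1-\delta)T_* .$$
2. *Every class has $T_k=(1+o(1))T_*$.*
3. *For every $\epsilon>0$, we have $\mathcal L_t\le\epsilon$ whenever $t\ge T_{1/2}+8\min\{K,d\}/(\eta\epsilon)$.*

Appendix C proves the theorem. For $d\gg K$ it recovers the quadratic plateau of [A]. For $d\ll K$ the plateau lasts $(1+o(1))Kd/(\eta\sigma^2)$ steps. At a fixed step size, correlations therefore shorten the plateau by the factor $1+K/d$. This factor comes from (5): every class contributes to the target score of every other class, and the weights $G_{km}^2$ sum to about $1+K/d$.

The main difficulty is that the plateau amplifies small differences between classes. We control these differences in the coordinate $e^{-A_k}$, where the scalar update is nonexpansive. For $K/d\ge6$ this controls the whole horizon. For smaller $K/d$, it keeps the classes together for long enough that their later spread is harmless.

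## 5 The Limits of Correlation Budgets

The quantity in (6) measures a real delay.

**Proposition 1 (Sharpness of the entrywise budget).** *Fix $M>0$. For all sufficiently large odd $K$ there are unit prototypes with largest correlation $\mu=\sqrt{M/(K\log K)}$, and query frequencies with $p_{\max}=K^2p_{\min}$, such that $T_1\ge e^{M/16}K/(30\eta_1)$.*

In this example the left side of (6), with $\rho=0$, tends to $3M$. Hence $c_0$ cannot be replaced by a function of $K$ that tends to infinity.

The proofs of Theorems 2 and 3 of [A] keep the scores in the region $\Omega=\{S:S_{kk}\ge S_{jk}\text{ for all }j,k\}$. Based on simulations with $K\le64$, Appendix D.9 of [A] conjectures that this persists under an absolute row-sum budget without symmetry.

**Proposition 2 (Training leaves the conjectured region).** *Fix $0<\theta\le1/48$. Let the queries be uniform and $G=I+E$, where $E_{12}=E_{21}=E_{13}=E_{31}=\theta$ and all other entries of $E$ vanish. Then $\inf_t\big(S_{22}(t)-S_{12}(t)\big)\to-\infty$ as $K\to\infty$.*

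Both propositions are proved in Appendix D. In Proposition 2, class 1 has two neighbors and leaves the plateau first. For a while, queries of class 2 then prefer it to their own class. By Corollary 1, training still converges with routing time $\Theta(K^2/(\eta\sigma^2))$.

## 6 Related Work

Training dynamics of softmax ICL have been analyzed for orthonormal features (Huang et al., 2024), for multi-head models with representations (Yang et al., 2024), and with preconditioning (Goel et al., 2026). Li, Duan and Liang (2025) state convergence bounds for nonlinear tasks on separated features. Their score recursion for a class involves only queries of that class, whereas the coupling between query classes is the subject of this paper.

Wang et al. (2024) treat token selection in logarithmic dimension with resampled positional encodings. Li et al. (2024) treat nearest-neighbor prediction with inputs redrawn from a sphere. In both cases, resampling makes the population loss symmetric. Vural et al. (2026) study fixed random embeddings with $d<K$ for factual recall. They allow finite samples and analyze three gradient steps, while we follow population gradient descent to zero loss.

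Our starting point is [A]. From it we take the model, the loss formula, the Gram-coupled update, the sign of the target gradient, and the division into routing and refinement. Writing weights as sums of outer products of embeddings is standard for associative memories (Bietti et al., 2023; Cabannes et al., 2024). Lemma 1 bounds the gradient through a fixed separating direction. This is the perceptron argument of Novikoff (1962), and related arguments for attention appear in Tarzanagh et al. (2023). The new ingredients are the remainder bound (4) and the synchronization argument behind Theorem 3.

## 7 Conclusion and Limitations

Gradient descent trains this attention model to zero loss under constant correlation budgets without symmetry, and on random prototypes in polylogarithmic dimension. In the random case, one formula gives the plateau length across the whole range of dimensions.

Our results assume balanced contexts, isotropic task contrast and population gradients. They do not cover uncentered prototypes with a common correlation $\rho$ that stays constant as $K$ grows, so they do not contain Theorem 3 of [A]. The thresholds on $K$ in the asymptotic statements are very large, and we have not optimized them or the exponent 13. The example in Proposition 1 is imbalanced, so it does not show optimality for uniform queries. For the refinement stage we prove only upper bounds.

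## References

- Anonymous (2027). A geometry-dependent theory of softmax-attention in-context learning dynamics. Submission to ICLR 2027. Cited as [A].
- A. Bietti, V. Cabannes, D. Bouchacourt, H. Jégou and L. Bottou (2023). Birth of a transformer: A memory viewpoint. *NeurIPS*.
- T. Brown et al. (2020). Language models are few-shot learners. *NeurIPS*.
- V. Cabannes, B. Simsek and A. Bietti (2024). Learning associative memories with gradient descent. *ICML*.
- G. Goel, M. Soltanolkotabi and P. Bartlett (2026). Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514.
- Y. Huang, Y. Cheng and Y. Liang (2024). In-context convergence of transformers. *ICML*.
- H. Li, L. Duan and Y. Liang (2025). Provable in-context learning of nonlinear regression with transformers. arXiv:2507.20443.
- Z. Li, Y. Cao, C. Gao, Y. He, H. Liu, J. Klusowski, J. Fan and M. Wang (2024). One-layer transformer provably learns one-nearest neighbor in context. arXiv:2411.10830.
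- A. Novikoff (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- D. A. Tarzanagh, Y. Li, X. Zhang and S. Oymak (2023). Max-margin token selection in attention mechanism. *NeurIPS*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- N. M. Vural, A. Bietti, M. Soltanolkotabi and D. Wu (2026). Learning to recall with transformers beyond orthogonal embeddings. arXiv:2603.15923.
- Z. Wang, S. Wei, D. Hsu and J. D. Lee (2024). Transformers provably learn sparse token selection while fully-connected nets cannot. *ICML*.
- T. Yang, Y. Huang, Y. Liang and Y. Chi (2024). In-context learning with representations: Contextual generalization of trained transformers. *NeurIPS*.

## A Proofs for the Diagonal Decomposition

For a probability vector $\pi$, let $J(\pi)=\operatorname{diag}(\pi)-\pi\pi^\top$. The chain rule gives $\nabla\mathcal L=VHV^\top$, where $He_k=\sigma^2p_kJ(\pi^{(k)})(\pi^{(k)}-e_k)$. Hence $S=G\Lambda G$ with $\Lambda_t=-\eta\sum_{s<t}H_s$, and $\mathbf 1^\top\Lambda=0$.

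Put $A_k=\Lambda_{kk}$, and $B_{jk}=-\Lambda_{jk}$ for $j\ne k$. Then $\sum_{j\ne k}B_{jk}=A_k$. Dropping the class index from $\pi,q,\alpha,u$, we have

$$
\begin{aligned}
\Delta A_k&=\eta_k\,\alpha\|\pi-e_k\|^2=\eta_k\,\alpha u^2(1+\|q\|^2),\\
\Delta B_{jk}&=\eta_k\,\pi_j(\pi_j+\alpha-\|\pi\|^2)=\eta_k\,u^2q_j(q_j+\alpha-u\|q\|^2).
\end{aligned}\tag{7}
$$

### A.1 Proof of Lemma 1

Along a direction $z$ in the logits, the derivatives of the softmax are

$$\pi_j'=\pi_j(z_j-\bar z),\qquad \pi_j''=\pi_j\big((z_j-\bar z)^2-\operatorname{Var}_\pi z\big),\qquad \bar z=\pi^\top z .$$

The second derivative of $\frac12\|\pi-e_k\|^2$ is therefore at most $\|\pi'\|^2+\|\pi''\|_1\le3\operatorname{Var}_\pi z\le3\|z\|_\infty^2$.

A direction $U$ in $Q$ gives $z=V^\top Uv_k$, so $\|z\|_\infty^2\le\|Uv_k\|^2\max_jG_{jj}$. Also $\sum_k\|Uv_k\|^2\le\|G\|\|U\|_F^2$. By (1), the Hessian of $\mathcal L$ is at most $\eta^{-1}I$. Thus

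$$\mathcal L_{t+1}\le\mathcal L_t-\tfrac\eta2\|\nabla\mathcal L_t\|_F^2 .$$

Suppose that all $\alpha_k\ge1/2$. Then $\|\pi\|^2\le\max_j\pi_j=\alpha$, so $\Delta B_{jk}\ge0$. Let $\Pi$ be the orthogonal projector onto the span of the prototypes, so that $\|\Pi\|_F^2=r$. By (7),

$$-\eta\langle\nabla\mathcal L,\Pi\rangle=\langle\Delta\Lambda,G\rangle=\sum_k\sum_{j\ne k}(G_{kk}-G_{jk})\Delta B_{jk}\ge\frac12\sum_k\Delta A_k\ge\frac{\eta\mathcal L}{2}.$$

Hence $\mathcal L_{t+1}\le\mathcal L_t-\eta\mathcal L_t^2/(8r)$, which implies $\Delta(1/\mathcal L_t)\ge\eta/(8r)$.

At the end of the stated interval, $\mathcal L\le\sigma^2p_{\min}/8$, and this bound persists. Since $\mathcal L\ge\sigma^2p_ku_k^2/2$, it forces $u_k\le1/2$ for all $k$ from then on. Summing the increments of $1/\mathcal L$ from $T_{1/2}$ gives (2). ∎

### A.2 Proof of Lemma 2

The first line of (7) is (3). Since $\alpha-u\|q\|^2=\alpha(1+\|q\|^2)-\|q\|^2$, we can write (7) as

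$$\Delta\Lambda\,e_k=\Delta A_k\,(e_k-q)-\eta_ku^2J(q)q .$$

Define $R=\Lambda-P\operatorname{diag}(A)$. Using $J(q)\mathbf 1=0$, we get

$$\Delta R\,e_k=-\big(\Delta A_k\,I+\eta_ku^2J(q)\big)(q-\mathbf 1/K).$$

We have $\|J(q)\|\le\|q\|_\infty$ and $\eta_ku^2\le\Delta A_k/\alpha$. Moreover,

$$\|q\|_\infty/\alpha=\|q\|_\infty(1+Z_ke^{-S_{kk}})\le1+\Gamma e^{-S_{kk}} .$$

Therefore $\|\Delta R\,e_k\|\le(2+\Gamma e^{-S_{kk}})\|q-\mathbf 1/K\|\,\Delta A_k$.

Let $z_j=e^{S_{jk}}$ for $j\ne k$, and $z_k=0$. Since $|e^s-1|\le\Gamma|s|$ for $s\le\log\Gamma$, we have $\|z-\mathbf 1\|\le2\Gamma N$. Consequently $|Z_k/K-1|\le2\Gamma N/\sqrt K\le1/2$. This gives the first bound in (4), and also $\|q\|^2\le\|q\|_\infty\le2\Gamma/K$. Finally, $q-\mathbf 1/K=P(z-\mathbf 1)/Z_k$ has norm at most $4\Gamma N/K$. ∎

We will use the decomposition in the expanded form

$$S=G\operatorname{diag}(A)G-\frac{(G\mathbf 1)(GA)^\top}{K}+GRG .\tag{8}$$

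The diagonal entries of the first term are the $y_k$ of (5).

### A.3 Two Scalar Estimates

The definition of $\varphi$ gives $\varphi\le4/27$, $-2\le(\log\varphi)'\le1$, and

$$\tfrac18\min\{e^x/K,\,K^2e^{-2x}\}\le\varphi(x)\le\min\{e^x/K,\,K^2e^{-2x}\}.\tag{9}$$

**Lemma 3 (Growth and passage).** *Let $0<h\le1$, and let $z_t,x_t$ be real sequences.*

*(a) If $0\le\Delta z_t\le2h\varphi(x_t)$ and $x_t\ge z_t+m$ for $t_0\le t<t_1$, then*

$$z_{t_1}\le\max\big\{z_{t_0},\ \ell-m+\tfrac12\log(1+ht_1)\big\}+3 .$$

*(b) Let $\chi\ge1$ and $z_{t_0}\ge0$. Suppose that $\Delta z_t\ge h\varphi(x_t)$ for $t_0\le t<T$, and $|x_t-z_t|\le\chi$ for $t_0\le t\le T$. Then $z_t\ge\ell+\chi$ and $x_t\ge\ell$ at all times $t\le T$ with*

$$t-t_0\ge\frac Ch\Big(Ke^{\chi-z_{t_0}}+e^{4\chi}(\ell+\chi)\Big).$$

*Proof.* (a) Every increment is less than 1. Once $z_t\ge\ell-m+\frac12\log(1+ht_1)$, (9) bounds each further increment by $2h/(1+ht_1)$. These increments sum to at most 2.

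(b) While $z_t<\ell+\chi$, (9) gives $\Delta z_t\ge\frac h8\min\{e^{z_t-\chi}/K,\ e^{-4\chi}\}$. For an integer $i$, at most $1+8(Ke^{\chi-i}+e^{4\chi})/h$ such times have $z_t\in[i,i+1)$. Sum over $\lfloor z_{t_0}\rfloor\le i\le\ell+\chi$, and use that $z_t$ increases. ∎

## B Proofs for General Gram Matrices

### B.1 Proof of Theorem 1

Let $\lambda=\log(1/p_{\min})\ge\ell$, $\nu=1/20$ and $T=\lceil C_1K/\eta_{\min}\rceil$. We choose the absolute constants in the order $C_1,C_2,c_0$. We prove by induction that, up to time $T$, every $B_{jk}$ is nondecreasing and

$$0\le B_{jk}\le105A_k/K,\qquad A_k\le C_2\lambda .\tag{10}$$

**Scores.** Assume the claim up to time $t$. The rows and columns of $\Lambda$ then have $\ell_1$ norm at most $106C_2\lambda$. Put $E'=E+\rho\mathbf 1\mathbf 1^\top$. Since $\mathbf 1^\top\Lambda=0$, we have $S-\Lambda=E\Lambda+\Lambda E'+E\Lambda E'$. For small $c_0$, it follows that

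$$\max_{j,k}|S_{jk}-\Lambda_{jk}|\le212\,C_2\lambda\,(\mu+|\rho|)(1+K\mu)\le\nu .$$

In particular, $\alpha_k\ge e^{-2\nu}/K\ge1/(2K)$. Define

$$z_k=A_k-\log\Big(\frac1{K-1}\sum_{j\ne k}e^{-B_{jk}}\Big).$$

Then $|x_k-z_k|\le2\nu+\log2<1$. Jensen's inequality and $B_{jk}\ge0$ give $A_k\le z_k\le2A_k$.

**Signs.** If $A_k\ge2\nu$, then $S_{kk}$ is the largest entry of its column, so $\alpha\ge\|\pi\|^2$. If $A_k<2\nu$, the whole column lies in $[-3\nu,3\nu]$. Since $e^{6\nu}<2$, we then have $\pi_j+\alpha\ge\max_i\pi_i\ge\|\pi\|^2$. In both cases, (7) gives $0\le\Delta B_{jk}\le\Delta A_k\le1$.

**Off-diagonal coefficients.** By Jensen's inequality,

$$q_j\le\frac1{K-1}\exp\Big(2\nu+\frac{A_k}{K-1}-B_{jk}\Big).$$

If $B_{jk}\ge A_k/(K-1)-1$, then $q_j\le7/K$, and (7) gives

$$\Delta B_{jk}\le q_j(1+q_j/\alpha)\,\Delta A_k\le105\,\Delta A_k/K .$$

Otherwise the next value of $B_{jk}$ is at most $A_k/(K-1)$. The first bound in (10) therefore persists.

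**Diagonal coefficients.** Lemma 3(a) with $m=-1$ gives

$$A_k(t+1)\le\ell+4+\tfrac12\log(2+C_1K/p_{\min})\le C_2\lambda$$

for a suitable $C_2$. This closes the induction.

**Routing.** Since the $B_{jk}$ are nondecreasing, $\Delta z_k\ge\Delta A_k$. Lemma 3(b) with $\chi=1$ gives $\alpha_k\ge1/2$ on $[CK/\eta_k,T]$, where $C$ does not depend on $C_1$. Also $G_{kk}-G_{jk}\ge1-2\mu\ge1/2$. For large $C_1$, Lemma 1 now gives the upper bound on $T_k$ and (2).

For the lower bound, let $K\ge21$. While $A_k\le1$, we have $x_k\le3<\ell$ and $\Delta A_k\le2e^3\eta_k/K$. Hence $T_k\ge K/(2e^3\eta_k)$. ∎

### B.2 Proof of Theorem 2

Put $\tau=(2+\beta)\ell$, $\chi=\kappa\tau+1$ and $T=\lceil K^{5/4}/\eta_{\min}\rceil$. The hypothesis gives $(\omega+2\kappa)\tau\le\ell/5$. We prove by induction for $t\le T$ that

$$\|A\|_\infty\le\tau,\qquad \|G\|^2\|R\|_F\le K^{-1/100}.\tag{11}$$

At any time where (11) holds, (8) gives

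$$\max_{j\ne k}S_{jk}\le(\omega+\kappa)\tau+1=:\log\Gamma,\qquad |S_{kk}-y_k|\le\kappa\tau+K^{-1/100}.$$

Also $\|S\|\le\|G\|^2\tau+1\le2\tau K^{1/25}=:N$. Since $\Gamma\le eK^{1/5}$, Lemma 2 applies. It yields

$$x_k=S_{kk}+o(1),\qquad \|q^{(k)}\|^2=o(1),\qquad |x_k-y_k|\le\kappa\tau+o(1)\le\chi .\tag{12}$$

Assume (11) up to time $t<T$. Then $x_k\ge A_k-\chi$ up to that time, and Lemma 3(a) gives

$$A_k(t+1)\le\ell+\chi+\tfrac12\log(2+K^{5/4+\beta})+3\le(1.725+\beta/2)\ell+5\le\tau .$$

Next, $S_{kk}\ge-\chi$ and $\Gamma^2e^\chi\le e^3K^{2/5}$. Summing the last bound in (4) over time gives $\|R_{t+1}e_k\|\le CK^{2/5}N\tau/K$. Hence

$$\|G\|^2\|R_{t+1}\|_F\le C\tau^2K^{2/5+2/25-1/2}=C\tau^2K^{-1/50}\le K^{-1/100}.$$

This proves (11) and (12) on $[0,T]$.

Apply Lemma 3(b) to $y_k$, using $\Delta y_k\ge\Delta A_k$. Since $e^{3\chi}(\ell+\chi)=o(K)$, we get $\alpha_k\ge1/2$ on $[CKe^{\kappa\tau}/\eta_k,\,T]$. The left endpoint is at most $CK^{1.1}/\eta_{\min}$. Finally, $2|G_{jk}|\le\omega\le1/10$ for $j\ne k$, so Lemma 1 applies. ∎

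### B.3 Proof of Corollary 1

Write $\varepsilon=\varepsilon_\beta\le1/12$. In every case $\|G\|\le2$, so it suffices to verify $\omega+2\kappa\le1.2\varepsilon$.

*Case 1.* We have $\|G-(1+\varepsilon/2)I\|\le\varepsilon/2$, so the off-diagonal part of each row has Euclidean norm at most $\varepsilon/2$. Cauchy–Schwarz gives

$$\omega\le\varepsilon(1+\varepsilon)+\varepsilon^2/4,\qquad \kappa\le\varepsilon^2/4+o(1).$$

For large $K$, this gives $\omega+2\kappa\le1.15\varepsilon$ and $(2+\beta)\kappa<0.01$.

*Case 2.* Here $\omega\le\varepsilon+\varepsilon^2/4$ and $\kappa\le4/K$.

*Case 3.* The matrix $PGP+\mathbf 1\mathbf 1^\top/K$ satisfies case 1. Subtracting $1/K$ from its entries changes $\omega$ by $O(K^{-1/2})$ and makes $\kappa=0$. A rescaling by $1+O(1/K)$ restores the normalization of the diagonal.

For uniform queries in cases 2 and 3, use (12) and $\sum_mG_{km}^2\le4$. While $\max_my_m\le1$, we have $x_k<\ell$ and $\Delta y_k\le C\eta\sigma^2/K^2$. This gives the lower bound on $T_k$.

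For the finitely many remaining values of $K$, we have $\log(1/p_{\min})\le(1+\beta)\ell$ and $\max_{j,k}|(G-I)_{jk}|\le\varepsilon$. Theorem 1 covers cases 1 and 2 once $\varepsilon$ is small enough in terms of $\beta$. ∎

## C Proofs for Random Geometry

In this appendix,

$$n=K/d,\qquad w=1+n,\qquad h=\eta\sigma^2/K,\qquad T_*=K/(hw).$$

Almost surely $r=\min\{K,d\}$, and $K/r\le w\le2K/r$. Since $\|G\|\ge K/r$, condition (1) gives $hw\le2/3$. Let $F$ be the matrix with zero diagonal and entries $F_{jk}=G_{jk}^2-1/d$ for $j\ne k$.

### C.1 Geometry of Random Prototypes

**Lemma 4.** *With probability $1-o(1)$, the following bounds hold for all $j\ne k$:*

$$\|G\|\le Cw,\qquad \|G\mathbf 1\|_\infty\le C\sqrt{\ell w},\qquad |G_{jk}|\le C\sqrt{\ell/d},\tag{13}$$

$$\Big|\sum_{m\ne j,k}G_{jm}G_{mk}\Big|\le Cn\sqrt{\ell/r},\qquad \sum_{m\ne j,k}|G_{jm}G_{mk}|\le\frac{2n}{3},\tag{14}$$

$$\|F\mathbf 1\|_\infty+\|Fe_k\|\le Cn\sqrt{\ell/K},\qquad \|F\|\le w/\ell^2 .\tag{15}$$

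*In particular, $\sum_{m\ne k}G_{km}^2=(1+o(1))n$ and $\|Ge_k\|^2=(1+o(1))w$.*

*Proof.* We use three standard facts (Vershynin, 2018, Theorems 3.4.6, 4.6.1 and 2.8.1, and Lemma 2.7.7).

- The vector $\sqrt d\,v_m$ is centered and isotropic, with sub-Gaussian norm at most $C$.
- A $K\times d$ matrix with independent rows of this kind has norm at most $C(\sqrt K+\sqrt d)$ with probability at least $1-2e^{-K}$.
- A sum of at most $K$ independent centered variables with sub-exponential norm at most $s$ has absolute value at most $Cs\sqrt{K\ell}$ with probability at least $1-K^{-3}$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms.

These facts and a union bound give (13). Conditionally on $v_j$ and $v_k$, the products $G_{jm}G_{mk}$ for $m\ne j,k$ are independent. They have mean $G_{jk}/d$ and sub-exponential norm at most $C/d$. This gives the first bound in (14). The same argument with $j=k$ bounds $F\mathbf 1$.

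Write a standard Gaussian vector as its length times its direction. This shows that $d\,\mathbb E[\,|G_{jm}G_{mk}|\mid v_j,v_k]=\mathbb E|\gamma_1\gamma_2|$, where $\gamma_1,\gamma_2$ are standard Gaussians with correlation $G_{jk}$. On (13) this equals $2/\pi+o(1)$. Since $2/\pi<2/3$, concentration gives the second bound in (14). Also

$$\|Fe_k\|^2\le\sum_{m\ne k}G_{km}^4+K/d^2\le C\ell n/d=C\ell n^2/K .$$

For the operator norm, put $Y_m=v_mv_m^\top-I/d$, so that $F_{jk}=\langle Y_j,Y_k\rangle$ for $j\ne k$. For symmetric traceless matrices $U,U'$, the fourth moments of the sphere give

$$\mathbb E\langle Y_m,U\rangle\langle Y_m,U'\rangle=\frac{2\langle U,U'\rangle}{d(d+2)} .$$

Expand $\mathbb E\operatorname{tr}F^4$ over closed walks. For a walk with four distinct vertices, integrate out two opposite vertices. Its contribution is at most $4d^{-4}\,\mathbb EF_{12}^2\le Cd^{-6}$. Each of the $O(K^3)$ other walks contributes at most $\mathbb EF_{12}^4\le Cd^{-4}$, by Hölder's inequality. Thus $\mathbb E\operatorname{tr}F^4\le Cn^4(d^{-2}+K^{-1})$. By Markov's inequality, $\|F\|>w/\ell^2$ has probability at most $C\ell^8(d^{-2}+K^{-1})=o(1)$. ∎

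The rest of the proof is deterministic on this event. Let $T=\lceil K\ell/h\rceil$. Sections C.2 and C.3 establish that

$$x_k=y_k+o(1)\quad\text{and}\quad\|q^{(k)}\|^2=o(1)\qquad\text{for all }k\text{ and all }t\le T.\tag{16}$$

### C.2 The Synchronized Stage

Write $|z|_*=\|z\|/\sqrt K$ and $\bar A=K^{-1}\sum_kA_k$. Define a scalar reference sequence and the deviation from it by

$$a_0=0,\qquad \Delta a=h\,\varphi(a+n\bar A),\qquad D=|A-a\mathbf 1|_* .$$

Let $t_1$ be the smaller of $T$ and the first time at which $a>0.45\ell$. Put $\varepsilon=\ell^3/\sqrt r=o(1)$. We prove by induction for $t\le t_1$ that

$$\|A\|_\infty\le2\ell,\qquad wa\le3\ell,\qquad wD\le1/\ell,\qquad w\|R\|_F\le\varepsilon .\tag{17}$$

**Step 1: scores.** Consider any time where (17) holds. Then $|A|_*\le4\ell/w$. Each entry of the second term in (8) is at most

$$\|G\mathbf 1\|_\infty\,\|Ge_k\|\,|A|_*/\sqrt K\le C\ell^{3/2}/\sqrt K$$

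in absolute value. The entries of $GRG$ are at most $2\varepsilon$ in absolute value. Hence $|S_{kk}-y_k|\le3\varepsilon$.

For $j\ne k$, the $(j,k)$ entry of the first term in (8) is

$$(A_j+A_k)G_{jk}+a\sum_{m\ne j,k}G_{jm}G_{mk}+\sum_{m\ne j,k}(A_m-a)G_{jm}G_{mk}.\tag{18}$$

By Lemma 4 and Cauchy–Schwarz, its absolute value is at most $C\ell^{3/2}/\sqrt r+C\sqrt\ell\,nD=o(1)$. So we may take $\Gamma=2$ in Lemma 2.

For the column norms, separating the term $m=k$ gives

$$\|G\operatorname{diag}(A)Ge_k\|\le A_k\|Ge_k\|+\|G\|\,\|A\|\max_{m\ne k}|G_{mk}|\le C\ell^{3/2}\sqrt w .$$

The other two terms of (8) have column norms at most $C\ell^{3/2}$ and $C\varepsilon\sqrt w$. So we may take $N=C\ell^{3/2}\sqrt w$, for which $N/\sqrt K\le\varepsilon$. Lemma 2 now gives

$$|x_k-y_k|\le C\varepsilon,\qquad \|q^{(k)}\|^2\le4/K,\qquad \|\Delta R\,e_k\|\le CN\,\Delta A_k/K .\tag{19}$$

**Step 2: increments.** By the definition of $F$,

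$$y_k=(1-1/d)A_k+n\bar A+(FA)_k .$$

Define $\xi_k$ by $\Delta A_k=he^{\xi_k}\varphi(A_k+n\bar A)$. Equations (3), (15) and (19), together with $|(\log\varphi)'|\le2$, give

$$|\xi_k|\le2\big|\big(F(A-a\mathbf 1)\big)_k\big|+C\varepsilon .$$

Using (15) again,

$$\|\xi\|_\infty\le C\sqrt\ell\,nD+C\varepsilon=o(1),\qquad |\xi|_*\le2wD/\ell^2+C\varepsilon .\tag{20}$$

**Step 3: a nonexpansive coordinate.** For $0<b\le1$ and $z>0$, let

$$\psi_b(z)=z\exp\big(-b\,\varphi(n\bar A-\log z)\big).$$

Its derivative is $e^{-b\varphi}(1+b\varphi')$. This lies in $[0,1]$ because $-2\varphi\le\varphi'\le\varphi\le4/27$.

One step maps $e^{-A_k}$ by $\psi_b$ with $b=he^{\xi_k}$, and maps $e^{-a}$ by $\psi_h$. At the point $e^{-a}$, these two maps differ by at most $2e^{-a}|\xi_k|\Delta a$. Let $X=|(e^{-A_k}-e^{-a})_{k\le K}|_*$. The triangle inequality gives

$$\Delta X\le2e^{-a}\,|\xi|_*\,\Delta a .$$

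Every real $s$ satisfies $|s|\le(1+|s|)|e^{-s}-1|$. The first two bounds in (17) therefore imply

$$D\le4\ell\,e^aX .\tag{21}$$

Combining these estimates with (20), we obtain

$$\Delta X\le\big(16wX/\ell+C\varepsilon\big)\Delta a .\tag{22}$$

**Step 4: closing the induction.** Assume (17) up to time $t<t_1$. By (19), $x_k\ge A_k-1$, so Lemma 3(a) gives $A_k(t+1)\le(1.5+o(1))\ell$.

The sequence $wa$ has increments $hw\,\varphi(a+n\bar A)$, and $|a+n\bar A-wa|\le nD\le1$. Lemma 3(a) gives $wa_{t+1}\le\ell+4+\frac12\log(1+hwT)\le3\ell$.

The discrete Gronwall inequality applied to (22) now yields

$$X_{t+1}\le C\varepsilon\,a_{t+1}\exp(16wa_{t+1}/\ell)\le C\varepsilon\ell/w .$$

By (21), $wD_{t+1}\le C\ell^5e^{a_{t+1}}/\sqrt r$. There are two cases.

- If $w\ge\ell$, then $a_{t+1}\le3$. Since $r\ge\ell^{13}$, the bound is $O(\ell^{-3/2})$.
- If $w<\ell$, then $r\ge K/\ell$. Since $a_{t+1}\le0.45\ell+1$, the bound is $O(\ell^6K^{-0.05})$.

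In both cases $wD_{t+1}\le1/\ell$ for large $K$. Finally, summing (19) over time gives

$$w\|R_{t+1}\|_F\le Cw\frac N{\sqrt K}\,|A_{t+1}|_*\le C\ell^{5/2}/\sqrt r\le\varepsilon .$$

This proves (17). By (19), the estimates in (16) hold on $[0,t_1]$.

### C.3 After the Synchronized Stage

Suppose that $t_1<T$. Then $0.45\ell<a_{t_1}\le3\ell/w$, so $w<7$, $n<6$ and $r\ge K/7$. By (17), the exceptional set

$$\mathcal B=\{m:|A_m(t_1)-a_{t_1}|>1\}$$

has at most $K/\ell^2$ elements. By (13), for all $j,k$, including $j=k$,

$$\sum_{m\in\mathcal B\setminus\{j,k\}}|G_{jm}G_{mk}|\le C/\ell .\tag{23}$$

Let $\zeta=\max\{0.45,\ 1.5-0.45n\}$ and $\mathcal I=[0.45\ell-1,\ (\zeta+0.001)\ell]$. We prove by induction on $[t_1,T]$ that

$$\|A\|_\infty\le2\ell,\qquad A_m\in\mathcal I\ \text{ for }m\notin\mathcal B,\qquad \|R\|_F\le K^{-1/20}.\tag{24}$$

These bounds hold at $t_1$.

**Scores.** At any time where (24) holds, the last two terms of (8) have entries $o(1)$, and $\|S\|\le C\ell$. Use the identity (18) with the midpoint of $\mathcal I$ in place of $a$. By (13), (14) and (23), for $j\ne k$,

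$$|S_{jk}|\le\frac{2n}{3}\cdot\frac{|\mathcal I|}{2}+C\le\Big(\frac{n(1.05-0.45n)_+}{3}+0.002\Big)\ell+C\le0.21\ell .$$

Here we used $\max_nn(1.05-0.45n)=0.6125$. Lemma 2 therefore applies with $\Gamma=K^{0.21}$ and $N=C\ell$, and it gives the estimates in (16) at this time.

**Closing the induction.** Assume (24) on $[t_1,t]$ with $t<T$. Since $S_{kk}\ge-1$, summing (4) gives

$$\|R_{t+1}\|_F\le\varepsilon+C\ell^2K^{0.42-0.5}\le K^{-1/20}.$$

Lemma 3(a), started at time zero with $m=-1$, gives $\|A_{t+1}\|_\infty\le2\ell$.

On $[t_1,t]$, the classes outside $\mathcal B$ raise every target score. Indeed, by (23),

$$x_k\ge A_k+(0.45\ell-1)\sum_{m\notin\mathcal B\cup\{k\}}G_{km}^2-o(1)\ge A_k+(0.45n-o(1))\ell .$$

Lemma 3(a), started at $t_1$, then gives

$$A_k(t+1)\le\max\big\{A_k(t_1),\ (1.5-0.45n+o(1))\ell\big\}+3 .$$

For $k\notin\mathcal B$ we have $A_k(t_1)\le0.45\ell+2$, so this is at most the right endpoint of $\mathcal I$. The left endpoint is preserved because $A_k$ increases. This proves (24) and completes the proof of (16).

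### C.4 Proof of Theorem 3

**The plateau.** Fix $\delta\in(0,1)$ and $0<\theta<\delta/2$. While $\max_my_m\le\log(2/\delta)$, equations (3) and (16) and Lemma 4 give, for large $K$,

$$\frac{1-\theta}{T_*}\,e^{\min_my_m}\le\Delta y_k\le\frac{1+\theta}{T_*}\,e^{\max_my_m}.$$

The maps $z\mapsto z+(1\pm\theta)e^z/T_*$ are increasing. Hence every $y_k$ lies between the Euler iterates for $\dot z=(1\pm\theta)e^z$, started at zero with step $1/T_*\le1/K$.

On $0\le s\le1-\delta$, these iterates converge uniformly to $-\log(1-(1\pm\theta)s)$, which stays strictly below $\log(2/\delta)$. Letting $\theta\to0$, we obtain

$$y_k(t)=-\log(1-t/T_*)+o(1)\qquad\text{for }t\le(1-\delta)T_* .$$

Together with (16), this proves part 1. It also gives $T_k\ge(1-o(1))T_*$.

**Leaving the plateau.** At time $t_\delta=\lfloor(1-\delta)T_*\rfloor$, every $y_k$ equals $\log(1/\delta)+o(1)$.

If $w<7$, apply Lemma 3(b) to $y_k$ from $t_\delta$, with $\chi=1$. Every class has $\alpha_k\ge1/2$ after at most $C(\delta K+\ell)/h\le(C'\delta+o(1))T_*$ further steps, and keeps it until $T$.

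If $w\ge7$, then $t_1=T$, so (17) holds throughout. The estimates of Step 2 give $y_k=A_k+na+o(1)$. Averaging over $k$ shows that $wa=\log(1/\delta)+o(1)$ at time $t_\delta$. Apply Lemma 3(b) to the sequence $wa$, with step $hw$. After at most $C(\delta K+\ell)/(hw)$ further steps, $wa\ge\ell$.

At that time every class has $y_k\ge na-1\ge\ell-\ell/w-1$. Apply Lemma 3(b) once more, now to $y_k$. After another $C(K^{1/w}+\ell)/h$ steps, $\alpha_k\ge1/2$ holds until $T$. The ratio of this last duration to $T_*$ is $Cw(K^{1/w}+\ell)/K$. It is $O(\ell K^{-6/7})$ when $w\le\ell$, and $O(\ell/r)$ when $w>\ell$. So it tends to zero.

**Conclusion.** In both cases, all classes have $\alpha_k\ge1/2$ on $[(1+C\delta+o(1))T_*,\,T]$. Since $T\ge K\ell/h$, this interval is longer than $\lceil64r/h\rceil+1$ for large $K$. By (13), Lemma 1 applies. As $\delta$ is arbitrary, part 2 follows. Part 3 is (2) with $r=\min\{K,d\}$. ∎

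## D Proofs for the Limits of Correlation Budgets

### D.1 Proof of Proposition 1

Split the classes $2,\dots,K$ into equal groups $\mathcal F$ and $\mathcal R$, and take their prototypes orthonormal. Set $G_{11}=1$, $G_{1m}=\mu/2$ for $m\in\mathcal F$, and $G_{1m}=\mu$ for $m\in\mathcal R$. Then $\|G-I\|\le\mu\sqrt K=o(1)$, so $G$ is a Gram matrix. Let $p_m$ be proportional to $K^2$ on $\mathcal F$, to $K$ for $m=1$, and to $1$ on $\mathcal R$.

We have $\omega=o(1)$ and $\kappa\le(1+o(1))M/\ell$. Thus Theorem 2 applies with $\beta=2$, and (11) and (12) hold up to time $K^{5/4}/\eta_{\min}$. They give $x_k\le A_k+O_M(1)$. By (3) and (9), $A_k(t)=o(1)$ whenever $\eta_kt=o(K)$.

Let $t_2=\lfloor e^{M/16}K/(30\eta_1)\rfloor$. Up to $t_2$, every $m\in\mathcal R$ has $A_m=o(1)$. By Theorem 2, the classes in $\mathcal F$ have routed by a time $t_1=O_M(1/\eta_1)$. From then on they satisfy $A_m\ge\ell-O_M(1)$. Moreover, $A_1(t_1)=o(1)$.

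Put $\bar g=(G\mathbf 1)_1/K=(3/4+o(1))\mu$. On $[t_1,t_2]$, equations (8), (11) and (12) give

$$x_1=\sum_m(G_{1m}-\bar g)G_{1m}A_m+o(1)\le A_1-\frac{\mu^2}{8}\cdot\frac K2\,\ell+o(1)=A_1-\frac M{16}+o(1).$$

While $A_1\le1$, it follows that $\Delta A_1\le2\eta_1e^{2-M/16}/K$. These increments sum to at most $2e^2/30<1/2$ by time $t_2$. So $A_1(t_2)\le1$ and $x_1(t_2)<\ell$. Hence $T_1>t_2$. ∎

### D.2 Proof of Proposition 2

This matrix satisfies case 2 of Corollary 1 with $\beta=0$, and $\kappa=O(1/K)$. By (8), (11) and (12), on the horizon of Appendix B.2 we have $S=G\operatorname{diag}(A)G+o(1)$ entrywise and $x_k=y_k+o(1)$. Symmetry gives $A_2=A_3$, so

$$y_1=A_1+2\theta^2A_2,\qquad y_2=A_2+\theta^2A_1 .$$

Let $h=\eta\sigma^2/K$. While $A_1$ and $A_2$ are bounded, $\Delta A_k=(1+o(1))(h/K)e^{y_k}$ for $k=1,2$. This is an Euler scheme with vanishing step and vanishing relative error. In the time $s=ht/K$, the pair $(A_1,A_2)$ therefore converges to the solution of

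$$\dot a_1=e^{a_1+2\theta^2a_2},\qquad \dot a_2=e^{a_2+\theta^2a_1},\qquad a_1(0)=a_2(0)=0,$$

uniformly on compact subsets of its interval of existence.

Since $\dot a_1\ge e^{a_1}$, the solution blows up by time 1. Separating variables gives

$$\frac{1-e^{-(1-2\theta^2)a_2}}{1-2\theta^2}=\frac{1-e^{-(1-\theta^2)a_1}}{1-\theta^2}<\frac1{1-\theta^2}.$$

Thus $e^{-(1-2\theta^2)a_2}>\theta^2/(1-\theta^2)$. So $a_2$ stays bounded, and $a_1\to\infty$ at the blow-up time. Finally,

$$S_{22}-S_{12}=(1-\theta)(A_2-\theta A_1)+o(1).$$

Given any $M>0$, choose a time $s$ before blow-up at which $(1-\theta)(a_2-\theta a_1)<-M-1$. For all large $K$, the gap at step $\lfloor sK/h\rfloor$ is then below $-M$. ∎
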